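\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bmm}{\boldsymbol m}
\newcommand{\cL}{\mathcal L}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Up}{\mathsf{Up}}
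\DeclareMathOperator{\Low}{\mathsf{Low}}
\DeclareMathOperator{\Rep}{\mathsf{Rep}}

\title{Black-Box Lipschitz Correction:\\ Proper Learning from Any Improper Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that any predictor can be made exactly Lipschitz, at nearly the least possible cost in accuracy, by black-box post-processing. Let $\mu$ be a log-concave distribution on $\R^d$, accessed through a denoiser. Given query access to an arbitrary $f:\R^d\to[0,1]$, our local corrector evaluates a globally $\lambda$-Lipschitz function whose loss against $f$ (absolute or squared) is at most $(1+\eta)\opt+\eps$, where $\opt$ is the loss of the best $\lambda$-Lipschitz function. For each fixed $\eta>0$, an evaluation costs
\[
 \poly(d)\cdot 2^{\operatorname{polylog}(1/\eps)}.
\]
Consequently, for every class of Lipschitz targets, learning with a Lipschitz hypothesis reduces to improper learning with this overhead and no additional examples. The result extends to semi-log-concave distributions. The previous corrector, due to Lange, Marcussen, and Vasilyan, is specific to the Gaussian, needs an input whose violations are exponentially small, and has cost exponential in a power of $1/\eps$.

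The corrector anneals a pair of soft Lipschitz envelopes. The envelopes depend on exponentially rare events, but the output at each temperature guides a branching random walk that finds the events needed at the next.
\end{abstract}

\section{Introduction}

A Lipschitz bound,
\[
 |H(x)-H(y)|\le\lambda\|x-y\|\qquad\text{for all }x,y\in\R^d,
\]
is a promise about every input, including those chosen by an adversary. This is what makes it useful for private query release \cite{JR13} and for limiting the effect of backdoors \cite{GKVZ22}. A learning algorithm promises only accuracy on average. Its hypothesis may violate the bound badly even when the target satisfies it.

\paragraph{The price of properness.}
Lange, Marcussen, and Vasilyan \cite{LMV26b} recently showed that, under the Gaussian distribution, $\lambda$-Lipschitz functions can be learned \emph{properly}, meaning with a $\lambda$-Lipschitz hypothesis, in time $(d+1)^{\poly(\lambda/\eps)}$. Their algorithm fits a polynomial under a gradient constraint and then corrects it locally.

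That running time pays for learning the entire class. Often we already have an accurate predictor, because the target has further structure or because someone else trained a model. The corrector of \cite{LMV26b} cannot take advantage of this. It requires a degree-$k$ polynomial with squared gradient defect at most $\exp(-4/\eps^4)$, and it makes $(d+1)^{O(k+\eps^{-4})}$ queries. Randomized smoothing applies to any predictor, but at accuracy $\eps$ it certifies a Lipschitz constant only of order $\lambda/\eps$. We therefore ask:
\begin{quote}
\textit{Does every efficient learner for Lipschitz targets yield an efficient proper learner?}
\end{quote}
A predictor may also be noticeably far from every Lipschitz function, and the inputs need not be Gaussian. The general question is then:
\begin{quote}
\textit{Given a black box, can we efficiently evaluate a Lipschitz function that is almost as close to it as possible?}
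\end{quote}

\subsection{Our results}

The answer to both questions is yes, with overhead polynomial in $d$ and quasi-polynomial in $1/\eps$.

A distribution $\mu$ with density $e^{-V}$ is \emph{$b$-semi-log-concave} if $V(x)+b\|x\|^2/2$ is convex, where $V$ may take the value $+\infty$. This holds for all log-concave densities, and for all densities whose score $\nabla V$ is $b$-Lipschitz. We access $\mu$ through a \emph{denoiser}: given $y\in\R^d$ and $0<h\le1/(2b)$, it samples from the density proportional to
\begin{equation}\label{eq:denoiser}
 z\longmapsto\exp\bigl(-V(z)-\|z-y\|^2/(2h)\bigr).
\end{equation}
This density is always strongly log-concave. For the standard Gaussian it is $N(\frac y{1+h},\frac h{1+h}I)$. Our \emph{cost} counts queries to $f$, calls to the denoiser, and real arithmetic operations, including $\exp$ and $\log$. Random coins, including the denoiser's, can be stored and reused.

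Throughout this subsection, $\lambda>0$, $\beta\ge1$, and $\mu$ is $\beta\lambda^2$-semi-log-concave. For log-concave $\mu$ we can take $\beta=1$ for every $\lambda$. Let $0<\eps\le\eta\le1/2$ and $0<\delta<1/2$, and let $R$ be a known radius with $\mu(\|x\|_\infty>R)\le\eps/2$. Put
\[
 \Lambda=\beta+\log(1/\eps).
\]

\begin{theorem}[Black-box correction]\label{thm:main}
Let $q\in\{1,2\}$, let $f:\R^d\to[0,1]$ be measurable, and let $\opt=\inf_{\Lip(g)\le\lambda}\E_\mu|g-f|^q$. There is an algorithm with query access to $f$ that fixes its randomness once and then evaluates a single function $H:\R^d\to[0,1]$ satisfying
\[
 \Pr\Bigl[\Lip(H)\le\lambda\ \text{ and }\ \E_\mu|H-f|^q\le(1+\eta)\opt+\eps\Bigr]\ge1-\delta.
\]
Preprocessing and each evaluation have cost
\[
 \exp\bigl(\poly(\Lambda/\eta)\bigr)\cdot\poly\Bigl(d,\log\frac{2+\lambda R}\delta\Bigr).
\]
\end{theorem}

The theorem assumes no isotropy or isoperimetric inequality for $\mu$, and no regularity for $f$. When $f$ is already accurate, a simpler algorithm has a smaller exponent.

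\begin{theorem}[Correcting an accurate predictor]\label{thm:fast}
There is a universal constant $C$ such that, if $q=1$ and $\opt\le e^{-C\Lambda}$, then an algorithm as in Theorem~\ref{thm:main} achieves $\Lip(H)\le\lambda$ and $\E_\mu|H-f|\le\eps$ at cost
\[
 (\beta/\eps)^{O(\Lambda)}\cdot\poly\Bigl(d,\log\frac{2+\lambda R}\delta\Bigr).
\]
\end{theorem}

For log-concave $\mu$, this asks for input error $\poly(\eps)$ and pays $(1/\eps)^{O(\log(1/\eps))}$.

Now let $(\bx,\by)$ be a labeled example with $\bx\sim\mu$ and $\by\in[0,1]$. Write $\err_q(f)=\E|f(\bx)-\by|^q$, and let $\OPT_q$ be its infimum over $\lambda$-Lipschitz functions.

\begin{corollary}[Proper learning from improper learning]\label{cor:learn}
Let $f:\R^d\to[0,1]$ be any hypothesis. Using no examples, Theorem~\ref{thm:main} gives, with probability $1-\delta$, a $\lambda$-Lipschitz hypothesis $H$ as follows.
\begin{enumerate}
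\item[(a)] With $q=1$, we have $\err_1(H)\le(2+\eta)\err_1(f)+(1+\eta)\OPT_1+\eps$.
\item[(b)] Suppose $|\E[(\by-f(\bx))g(\bx)]|\le\eps$ for every $\lambda$-Lipschitz $g:\R^d\to[0,1]$. With $q=2$ and $\eta=\eps$, we have $\err_2(H)\le\OPT_2+6\eps$.
\end{enumerate}
\end{corollary}

By (a), any class of $\lambda$-Lipschitz targets that is learnable in time $\poly(d,1/\eps)$ under a log-concave distribution is learnable with a $\lambda$-Lipschitz hypothesis in time $\poly(d,\log(2+\lambda R))\,2^{\operatorname{polylog}(1/\eps)}$. This remains useful when $\lambda$ is polynomial in $d$. The condition in (b) is \emph{multiaccuracy} \cite{HKRR18}, which can be obtained by boosting an improper weak agnostic learner. Since (b) takes $\eta=\eps$, its overhead is $\poly(d)\exp(\poly(\beta/\eps))$.

\begin{corollary}[Distance estimation]\label{cor:test}
Using $\exp(\poly(\Lambda/\eta))$ queries to $f$, denoiser calls, and samples from $\mu$, one can output a number that lies in $[\opt-\eps,(1+\eta)\opt+\eps]$ with probability $2/3$. This bound does not depend on $d$.
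\end{corollary}

We do not know whether the quasi-polynomial factors can be made polynomial.

\subsection{Our techniques}

\paragraph{Envelopes that guide their own refinement.}
We replace the upper and lower McShane envelopes \cite{McS34} by exponential averages along a Markov chain, at inverse temperature $\theta$. Applying the two in succession to \emph{any} function gives a function uniformly within $O(\Lambda/\theta)$ of a Lipschitz function. It also gives a property we call \emph{tameness}, which is what we need to evaluate the envelopes at $2\theta$ efficiently. We can therefore double $\theta$ repeatedly.

\paragraph{Optimization by local updates.}
Between doublings, we improve the fit to $f$ by minimizing a convex objective with pointwise updates. The rate of convergence is relative to the objective's value. This gives the factor $1+\eta$ at polylogarithmic recursion depth.

\subsection{Related work}

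\paragraph{Local correction.}
The closest work is \cite{LMV26b}. We follow its plan of replacing a McShane envelope by a sampling proxy and then turning pointwise closeness into exact Lipschitzness. Our proxy and its evaluation are different. Lipschitz filters on hypergrids were introduced in \cite{JR13}, and general filters need exponentially many lookups in the dimension \cite{AJMR14}. For range $[0,r]$, the filters of \cite{LLRV25} stay within twice the optimal distance, using a number of lookups exponential in $r$.

\paragraph{Smoothing and backdoor mitigation.}
One step of our chain is denoised smoothing \cite{CRK19,SSYKK20}. The chain is the proximal sampler, and the denoiser is its restricted Gaussian oracle \cite{LST21}. Black-box mitigation of backdoors is studied in \cite{GSVV25} for Fourier-heavy, linear, and polynomial targets. The companion paper \cite{LMV26a} learns robust classifiers under the Gaussian.

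\paragraph{Analytic and algorithmic tools.}
Composing two opposite envelopes is the idea of Lasry--Lions regularization \cite{LL86}, and \cite{ABT18} uses diffusion semigroups to build Lipschitz approximations. Our two-point estimate is a Harnack-type inequality, proved by the shifting method of \cite{FMTT18,AC23}. Our stationary estimate uses forward and backward martingales \cite{LZ88,Pey08}. Sampling from crude estimates of partition functions goes back to \cite{SJ89}, and our branching walk is a form of particle splitting, as in \cite{AV94}. The optimization adapts iterative scaling \cite{DR72} and proximity scaling \cite{HS90}. The new structural step is Proposition~\ref{prop:repair}, which lets these tools be applied repeatedly without the bounds deteriorating.

\section{Technical overview}

Take $\lambda=1$. Let $K$ be the operator that adds Gaussian noise of small variance $h$ and then denoises.

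\subsection{Soft envelopes}
Ignoring the drift caused by $\mu$, the chain travels a distance $r$ in $n$ steps with weight about $e^{-r^2/(4nh)}$. Thus $\frac1\theta\log K^ne^{\theta\phi}(x)-n\theta h$ is a soft version of
\[
 \sup_y\Bigl\{\phi(y)-\frac{\|x-y\|^2}{4n\theta h}-n\theta h\Bigr\}.
\]
Maximizing this over $n$ gives the upper envelope $\sup_y\{\phi(y)-\|x-y\|\}$. The lower envelope is symmetric. For accuracy $\eps$ we need $\theta\ge1/\eps$, and then direct sampling requires $e^{\Omega(1/\eps)}$ trials.

\subsection{Tameness and doubling}
Suppose both soft envelopes of $\phi$ lie within $A/\theta$ of $\phi$ at every point. This is roughly what it means to be $A$-tame. We can then use $\phi$ to steer the sampling: a particle that gains height is replicated, and one that loses height is killed. The expected population stays below $e^{O(A)}$, and its size reveals the envelope. For $A=O(\log(1/\eps))$ the cost is polynomial.

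The input $f$ need not be tame. However, if $w$ is tame, then so is $f$ clipped to a window of width $O(\Lambda/\theta)$ around $w$. We apply both envelopes to this clipped function and obtain a new $w$, which is tame at $2\theta$ \emph{with the original constant}. To see why this is plausible, note that exact tameness of a smooth function reads, in the diffusion limit,
\[
 |\Delta w-\nabla V\cdot\nabla w|\le\theta\,(1-\|\nabla w\|^2).
\]
This inequality forces $\|\nabla w\|\le1$, and it only becomes weaker as $\theta$ grows. Starting from a constant function, $O(\log(\beta/\eps))$ doublings prove Theorem~\ref{thm:fast}.

\subsection{Competing with the best Lipschitz function}
For Theorem~\ref{thm:main} we optimize within the window instead of clipping. The objective adds to the loss a penalty that keeps the envelopes from moving the function at most points. At each scale, the loss ignores errors below a tolerance proportional to $1/\theta$, so coarse stages are not charged for detail they cannot resolve. An exchange argument shows that the next, narrower window still contains a nearly optimal solution.

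\section{Preliminaries}

After replacing $x$ by $\lambda x$, we assume $\lambda=1$. Let $\cL$ be the class of $1$-Lipschitz functions $\R^d\to[0,1]$. By clipping, the infimum defining $\opt$ may be taken over $\cL$. Functions are bounded and Borel, bold symbols are random, and $\med$ is the median of three numbers. The norms $\|\cdot\|_1,\|\cdot\|_2$ are taken under $\mu$, while $\|\cdot\|_\infty$ is a supremum over \emph{all} of $\R^d$. The letter $C$ denotes universal constants.

Let $\Theta$ be the least power of two with $\Theta\ge(\beta/\eps)^6$, and set
\[
 h=\Theta^{-2},\qquad a=(1-\beta h)^{-1}.
\]
A \emph{scale} is a power of two $\theta\in[\beta,\Theta]$. At scale $\theta$ we use the integer $N=1/(\theta h)$. Note that
\begin{equation}\label{eq:params}
 \log(1/h)=O(\Lambda),\qquad\Lambda\le2\beta/\eps,\qquad\theta^2h\le1,\qquad a^N\le e^{2\beta/\theta}.
\end{equation}
We write $u\lesssim v$ for $u\le v+C\Lambda/\theta$. For functions, this must hold at every point.

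\subsection{The noise-and-denoise chain}

Let $G_x=N(x,hI)$, and let $D_y$ be the distribution \eqref{eq:denoiser}. A step of the chain moves from $x$ to $\by\sim G_x$ and then to a sample from $D_{\by}$. We call these two moves \emph{half-steps}. Write $K=GD$ for the transition operator and $\bx_0,\bx_1,\ldots$ for the chain. If $\bx_0\sim\mu$, then given $\by$, the points $\bx_0,\bx_1$ are independent with law $D_{\by}$. Hence the chain is reversible with respect to $\mu$.

\begin{fact}[Half-step estimates]\label{fact:half}
Let $Q\in\{G,D\}$ and $x,y\in\R^d$.
\begin{enumerate}
\item[(a)] $Q_x$ and $Q_y$ can be coupled so that the samples are within $a\|x-y\|$ almost surely.
\item[(b)] $\int\sqrt{dQ_x\,dQ_y}\ge\exp(-a\|x-y\|^2/(8h))$.
\item[(c)] If $g$ is $L$-Lipschitz, then $t\mapsto\frac1t\log\E_{Q_x}e^{tg}$, extended continuously to $t=0$, has derivative at most $ahL^2/2$. In particular, $\operatorname{Var}_{Q_x}(g)\le ahL^2$.
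\end{enumerate}
\end{fact}
\begin{proof}
In both cases $Q_x$ has density $e^{\langle x,z\rangle/h-\psi(x)}\nu(z)$, where $\nu$ is $\alpha$-strongly log-concave with $\alpha=1/(ah)$. By \cite[Proposition~1.1]{KMP24}, reweighting an $\alpha$-strongly log-concave density by the exponential of an $L$-Lipschitz function moves it by at most $L/\alpha$ in the $W_\infty$ distance. This gives (a).

The Bakry--\'Emery logarithmic Sobolev inequality \cite[Chapter~5]{BGL14} gives $\operatorname{Ent}(e^{tg})\le t^2L^2\E e^{tg}/(2\alpha)$. The derivative in (c) equals $\operatorname{Ent}(e^{tg})/(t^2\E e^{tg})$, and equals half the variance at $t=0$. This gives (c).

Finally, $\nabla^2\psi(x)=\operatorname{Cov}(Q_x)/h^2\preceq(a/h)I$. The integral in (b) equals $\exp\bigl(\psi(\frac{x+y}2)-\frac{\psi(x)+\psi(y)}2\bigr)$, so (b) follows.
\end{proof}

\subsection{Exponential averages}

For $t\ne0$, define
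\[
 S_t\phi=\tfrac1t\log Ke^{t\phi},\qquad M_t\phi=S_t\phi-th.
\]
Thus $M_t^n\phi=\frac1t\log K^ne^{t\phi}-nth$. These operators preserve order and commute with adding constants, so they preserve $\lesssim$. We have $S_t=S_t^GS_t^D$, where $S_t^Q\phi=\frac1t\log Qe^{t\phi}$.

\begin{lemma}[Multi-step estimates]\label{lem:multi}
Fix a scale $\theta$ and $0\le n\le N$.
\begin{enumerate}
\item[(a)] If $g$ is $1$-Lipschitz, then $M_t^ng$ is $e^{4\beta/\theta}$-Lipschitz.
\item[(b)] If $g$ is $e^{4\beta/\theta}$-Lipschitz and $-4\theta\le t\le t'\le4\theta$, then $M_{t'}^ng\lesssim M_t^ng$.
\item[(c)] If $r=\|x-y\|\le1$ and $n=\lceil r/(4\theta h)\rceil$, then every $\phi$ satisfies $M_{-\theta}^n\phi(x)\lesssim M_\theta^n\phi(y)+r$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Fact~\ref{fact:half}(a), each $S^Q_t$ multiplies Lipschitz constants by at most $a$. With \eqref{eq:params}, this proves (a).

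For (b), let $L=e^{4\beta/\theta}$ and change $t'$ to $t$ one half-step at a time. Fact~\ref{fact:half}(c) gives $S_{t'}^ng\le S_t^ng+a^{4n}L^2nh(t'-t)$. Since $nh(t'-t)\le8$,
\[
 M_{t'}^ng-M_t^ng\le8(a^{4n}L^2-1)=O(\beta/\theta).
\]

For (c), assume $r>0$ and put $b=a^{2n}r/(2n)$. Suppose $u(x')\le v(y')$ whenever $\|x'-y'\|\le\rho$. We claim that
\begin{equation}\label{eq:shift}
 S^Q_{-\theta}u(x')\le S^Q_\theta v(y')+\frac{ab^2}{4\theta h}
 \qquad\text{whenever }\|x'-y'\|\le\rho/a+b.
\end{equation}
Choose $z$ with $\|x'-z\|\le\rho/a$ and $\|z-y'\|\le b$. The coupling gives $S^Q_{-\theta}u(x')\le S^Q_{-\theta}v(z)$. Cauchy--Schwarz and Fact~\ref{fact:half}(b) give $Qe^{-\theta v}(z)\cdot Qe^{\theta v}(y')\ge e^{-ab^2/(4h)}$. Together these prove \eqref{eq:shift}.

Start with $u=v=\phi$ and $\rho=0$, and apply \eqref{eq:shift} to all $2n$ half-steps. The final radius is at least $2nba^{-2n}=r$. Therefore
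\[
 M^n_{-\theta}\phi(x)-M^n_\theta\phi(y)
 \le\frac{a^{4n+1}r^2}{8n\theta h}+2n\theta h
 \le\frac{a^{5n}r}2+\frac r2+2\theta h\le r+O(\beta/\theta).\qedhere
\]
\end{proof}

\begin{lemma}[Stationary increments]\label{lem:stationary}
If $\bx_0\sim\mu$, $g\in\cL$, and $n\le N$, then $\E e^{\theta(g(\bx_n)-g(\bx_0))}\le Ce^{n\theta^2h}$.
\end{lemma}
\begin{proof}
Put $r=g-Kg$ and
\[
 \bmm=-r(\bx_0)+\sum_{i=1}^n\bigl(g(\bx_i)-Kg(\bx_{i-1})\bigr).
\]
Let $\bmm'$ be the same expression for the reversed path. It has the same law as $\bmm$, and $\bmm-\bmm'=2(g(\bx_n)-g(\bx_0))$.

Applying Fact~\ref{fact:half}(a,c) to the two half-steps gives $Ke^{\pm\theta g}\le e^{\pm\theta Kg+a^3\theta^2h}$. Jensen's inequality, the conditional independence of $\bx_0,\bx_1$, and Fact~\ref{fact:half}(c) give
\[
 \E e^{\pm\theta r(\bx_0)}\le\E e^{\pm\theta(g(\bx_0)-g(\bx_1))}\le e^{a\theta^2h}.
\]
Conditioning step by step, $\E e^{\pm\theta\bmm}\le e^{a^3(n+1)\theta^2h}$. By Cauchy--Schwarz, the same bound holds for $\E e^{\theta(\bmm-\bmm')/2}$. Finally, $\theta^2h\le1$ and $(a^3-1)N\theta^2h=O(\beta\theta h)=O(1)$.
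\end{proof}

\section{From an arbitrary function to a nearly Lipschitz one}

Fix a scale $\theta$. We now define the repair operator and prove the structural result on which the algorithm rests.

\begin{definition}[Soft envelopes]
For $\phi:\R^d\to[0,1]$, let
\[
 \Up\phi=\sup_{n\ge0}M_\theta^n\phi,\qquad
 \Low\phi=\inf_{n\ge0}M_{-\theta}^n\phi,\qquad
 \Rep_\theta\phi=\Up(\Low\phi).
\]
\end{definition}

For $t\ge\theta$ and $n\ge N$ we have
\begin{equation}\label{eq:horizon}
 M_t^n\phi\le0,\qquad M_{-t}^n\phi\ge1.
\end{equation}
So both extrema are attained at some $n\le N$, and $0\le\Low\phi\le\phi\le\Up\phi\le1$.

\begin{definition}[Tameness]
A function $\phi:\R^d\to[0,1]$ is \emph{$A$-tame at $\theta$} if, for $t\in\{\theta,2\theta\}$ and all $n\ge0$,
\[
 M_t^n\phi\le\phi+A/\theta\quad\text{and}\quad M_{-t}^n\phi\ge\phi-A/\theta\qquad\text{on }\R^d.
\]
\end{definition}

Constants are $0$-tame. If $\phi$ is $A$-tame, then every $[0,1]$-valued function uniformly within $A/\theta$ of $\phi$ is $3A$-tame. This applies in particular to $\Low\phi$.

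\begin{proposition}[Repair]\label{prop:repair}
For every $\phi:\R^d\to[0,1]$, the function $w=\Rep_\theta\phi$ has the following properties.
\begin{enumerate}
\item[(a)] There is $g\in\cL$ with $\|w-g\|_\infty\le C\Lambda/\theta$.
\item[(b)] $w$ is $C\Lambda$-tame at $2\theta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $u=\Low\phi$. Apply the linear operator $e^{-k\theta^2h}K^k$ to the inequality $e^{\theta w}\le\sum_{n\le N}e^{\theta M^n_\theta u}$. This gives
\[
 e^{\theta M_\theta^kw}\le\sum_{n\le N}e^{\theta M_\theta^{n+k}u}\le(N+1)e^{\theta w}.
\]
The lower envelope is symmetric. Hence, uniformly in $k\ge0$,
\begin{equation}\label{eq:idem}
 M_\theta^kw\lesssim w,\qquad u\lesssim M_{-\theta}^ku.
\end{equation}

We first prove (a). If $\|x-y\|\le1$, take $n$ from Lemma~\ref{lem:multi}(c). Then
\[
 u(x)\lesssim M^n_{-\theta}u(x)\lesssim M^n_\theta u(y)+\|x-y\|\le w(y)+\|x-y\|.
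\]
For more distant pairs, $u(x)\le w(y)+\|x-y\|$ holds by boundedness. Thus the function $v(y)=\sup_x\{u(x)-\|x-y\|\}$, which belongs to $\cL$, satisfies $u\le v\lesssim w$. Applying $\Up$ and using \eqref{eq:idem},
\[
 w\le\Up v\lesssim\Up w\lesssim w.
\]
By Lemma~\ref{lem:multi}(a), $\Up v$ is $e^{4\beta/\theta}$-Lipschitz. So $g=e^{-4\beta/\theta}\Up v$ satisfies (a).

For (b), let $t\in\{2\theta,4\theta\}$. By \eqref{eq:horizon} it suffices to consider $k\le N$ steps. By (a), Lemma~\ref{lem:multi}(b), and \eqref{eq:idem},
\[
 M_t^kw\lesssim M_t^kg\lesssim M_\theta^kg\lesssim M_\theta^kw\lesssim w.
\]
For the other inequality, we bound each term $M_\theta^nu$ in the definition of $w$. If $n\ge k$, then
\[
 M_\theta^nu\le M_\theta^kw\lesssim M_\theta^kg\lesssim M_{-\theta}^kg.
\]
If $n<k$, then \eqref{eq:idem} and $u\le w\lesssim g$ give
\[
 M_\theta^nu\lesssim M_\theta^nM_{-\theta}^{k-n}u\lesssim M_\theta^nM_{-\theta}^{k-n}g\lesssim M_{-\theta}^kg.
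\]
The last step applies Lemma~\ref{lem:multi}(b) to $M_{-\theta}^{k-n}g$, which is $e^{4\beta/\theta}$-Lipschitz. Taking the supremum over $n$ yields
\[
 w\lesssim M_{-\theta}^kg\lesssim M_{-t}^kg\lesssim M_{-t}^kw.\qedhere
\]
\end{proof}

\subsection{How far the repair moves a function}

For $\phi:\R^d\to[0,1]$, define
\[
 z_n^\pm(x)=e^{-n\theta^2h}\,\E\bigl[e^{\pm\theta(\phi(\bx_n)-\phi(x))}\bigm|\bx_0=x\bigr],
 \qquad Z^\pm=\sum_{n=0}^Nz_n^\pm.
\]
Then $z_0^\pm=1$ and
\begin{equation}\label{eq:z}
 \Up\phi=\phi+\tfrac1\theta\log\max_{n\le N}z_n^+,\qquad
 \Low\phi=\phi-\tfrac1\theta\log\max_{n\le N}z_n^-.
\end{equation}
If $\phi$ is $A$-tame, then $z_n^\pm\le e^A$ everywhere. The \emph{energy} of $\phi$ is
\[
 \Phi(\phi)=\sum_{n=0}^Ne^{-n\theta^2h}\,\E e^{\theta(\phi(\bx_n)-\phi(\bx_0))},\qquad\bx_0\sim\mu.
\]
By reversibility, $\Phi(\phi)=\E_\mu Z^+=\E_\mu Z^-$.

\begin{lemma}[Energy controls the repair]\label{lem:energy}
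Every $g\in\cL$ has $\Phi(g)\le C/h$. For every $\phi:\R^d\to[0,1]$ and $r>0$,
\[
 \mu\bigl(|\Rep_\theta\phi-\phi|>r/\theta\bigr)\le2e^{-r}\Phi(\phi).
\]
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:stationary} and $N\le1/h$. For the second, $\Low\phi\le\Rep_\theta\phi\le\Up\phi$. So \eqref{eq:z} gives $e^{\theta|\Rep_\theta\phi-\phi|}\le Z^++Z^-$, and Markov's inequality applies.
\end{proof}

\section{Evaluating the envelopes of a tame function}

A \emph{$\xi$-evaluator} for $\phi$ is a randomized algorithm that, for every $x\in\R^d$, returns a number within $\xi$ of $\phi(x)$ with probability at least $2/3$. Taking a median of $O(\log(1/p))$ runs lowers the failure probability to $p$. The cost of an evaluator is measured in the worst case, counting a step of the chain as one operation.

\begin{proposition}[Branching evaluation]\label{prop:branch}
Let $\phi$ be $A$-tame at a scale $\theta$, and let $0<\xi\le1/\theta$. A $\xi$-evaluator for $\phi$ yields $4\xi$-evaluators for $\Up\phi$, $\Low\phi$, and $\frac1\theta\log Z^\pm$. The cost increases by a factor $\poly(e^A/(h\xi))$.
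\end{proposition}
\begin{proof}
By symmetry it suffices to treat $\Up\phi$ and $Z^+$. Assume first that the given evaluator is always within $\xi$.

A particle is a pair $(y,v)$, where $v$ is an evaluation of $\phi(y)$. To reproduce, it takes one step of the chain to $y'$, obtains an evaluation $v'$ of $\phi(y')$, and computes
\[
 \rho=e^{\theta(v'-v)-\theta^2h}.
\]
It then has $\lfloor\rho\rfloor$ or $\lceil\rho\rceil$ children, with mean $\rho$. Each child is a copy of $(y',v')$, and the children reproduce independently.

The factors $\rho$ telescope along a line of descent. So the expected number of $n$th-generation descendants of $(y,v)$ is within a factor $e^{2\theta\xi}$ of $z_n^+(y)$. In particular, it is at most $B=e^{2A+7}$. Tameness with $t=2\theta$ and $n=1$ gives $\E\rho^2\le e^{2A+6}$, so the number of children has second moment at most $B$.

Fix a root particle at $x$, and let $\bp_n$ be the size of generation $n$. Grouping pairs of distinct particles by their last common ancestor gives
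\[
 \E\bp_n^2\le\E\bp_n+\sum_{i<n}\E\bp_i\cdot B\cdot B^2\le(n+1)B^4.
\]
Average $m=\poly(BN/\xi)$ independent runs from this root. By Chebyshev's inequality, with probability $0.99$ we obtain every $\E\bp_n$, $n\le N$, to within $\xi/(N+1)$. This gives their maximum and their sum to within $\xi$. These quantities and their estimates are at least $1$, since $\bp_0=1$. Hence we obtain $\frac1\theta\log\max_nz_n^+(x)$ and $\frac1\theta\log Z^+(x)$ to within $3\xi$. By \eqref{eq:z}, we obtain $\Up\phi(x)$ to within $4\xi$.

Abort if the runs would create more than $m'=100m(N+1)B$ particles. By Markov's inequality this has probability at most $0.01$.

For a general evaluator, first reduce its failure probability to $1/(100(m'+1))$. Couple it with the ideal evaluator that moves its answer into $[\phi-\xi,\phi+\xi]$. The analysis above applies to the ideal evaluator, and the two executions agree with probability at least $0.99$.
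\end{proof}

\section{Fitting within a window}

For $s\ge0$, define the loss with tolerance $s$ by
\[
 \ell_s(t)=(|t|-s)_+^q,\qquad\loss_s(\phi)=\E_\mu\ell_s(\phi-f),\qquad\opt_s=\min_{g\in\cL}\loss_s(g).
\]
The minimum exists by Arzel\`a--Ascoli, and $\opt_s\le\opt_0=\opt$. Since $\loss_s(g)$ is jointly convex in $(s,g)$, the function $s\mapsto\opt_s$ is convex.

\subsection{A narrow window contains a good solution}

\begin{lemma}[Proximity]\label{lem:prox}
Let $0<\sigma\le s$ and $0<\kappa\le1/4$. Suppose $w\in\cL$ has $\loss_s(w)=\opt_s+\Delta$. Then some $g'\in\cL$ satisfies $\|g'-w\|_\infty\le s/\kappa$ and
\[
 \loss_\sigma(g')\le\opt_\sigma+\Delta+32\kappa(\opt+\Delta).
\]
\end{lemma}
\begin{proof}
Let $g$ attain $\opt_\sigma$, and put
\[
 g'=\med(w-s/\kappa,\,g,\,w+s/\kappa),\qquad g''=\med(g-s/\kappa,\,w,\,g+s/\kappa).
\]
Both are $1$-Lipschitz and lie between $g$ and $w$, and $g'+g''=g+w$. We claim that, pointwise,
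\begin{equation}\label{eq:exchange}
 \ell_\sigma(g'-f)+\ell_s(g''-f)\le(1+16\kappa)\bigl(\ell_\sigma(g-f)+\ell_s(w-f)\bigr).
\end{equation}
Where $|g-w|\le s/\kappa$, we have $g'=g$ and $g''=w$, so this is immediate. Elsewhere, let $m=\max\{|g-f|,|w-f|\}$, so that $m\ge s/(2\kappa)\ge2s$. By convexity,
\[
 \ell_s(g'-f)+\ell_s(g''-f)\le\ell_s(g-f)+\ell_s(w-f)\le\ell_\sigma(g-f)+\ell_s(w-f).
\]
The right side is at least $(m/2)^q$. Replacing $\ell_s(g'-f)$ by $\ell_\sigma(g'-f)$ adds at most $qsm^{q-1}\le16\kappa(m/2)^q$. This proves \eqref{eq:exchange}. Integrate it and use $\loss_s(g'')\ge\opt_s$.
\end{proof}

\subsection{Finding a good solution by pointwise updates}

Let $w$ be $A$-tame at a scale $\theta$, where $A\ge\Lambda$. Define the window and the objective by
\[
 I(x)=[0,1]\cap[w(x)-A/\theta,\,w(x)+A/\theta],\qquad F(\phi)=\loss_\sigma(\phi)+h^2\Phi(\phi).
\]
Set $\phi_0=w$. Given $\phi_i$ and its functions $Z^\pm$, let
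\begin{equation}\label{eq:update}
 \phi_{i+1}(x)=\operatorname*{arg\,min}_{v\in I(x)}\Bigl\{\ell_\sigma(v-f(x))+\frac{h^2}2\Bigl(Z^-(x)e^{2\theta(v-\phi_i(x))}+Z^+(x)e^{-2\theta(v-\phi_i(x))}\Bigr)\Bigr\}.
\end{equation}
Every $\phi_i$ lies in the window and is therefore $3A$-tame.

\begin{proposition}[Convergence in relative error]\label{prop:descent}
Let $0<\kappa\le1/4$ and $T=\lceil CA^3/\kappa\rceil$. For every $g\in\cL$ with $g(x)\in I(x)$ for all $x$,
\[
 F(\phi_T)\le(1+2\kappa)\loss_\sigma(g)+Ch.
\]
\end{proposition}
\begin{proof}
Fix $\phi=\phi_i$. For a bounded function $\psi$, we have
\[
 1+\theta(\psi(y)-\psi(x))\le e^{\theta(\psi(y)-\psi(x))}\le\tfrac12\bigl(e^{2\theta\psi(y)}+e^{-2\theta\psi(x)}\bigr).
\]
Substitute these bounds into the definition of $\Phi(\phi+\psi)$. By reversibility,
\begin{equation}\label{eq:sandwich}
 \Phi(\phi)+\theta\,\E[(Z^--Z^+)\psi]\le\Phi(\phi+\psi)\le\tfrac12\E\bigl[Z^-e^{2\theta\psi}+Z^+e^{-2\theta\psi}\bigr].
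\end{equation}
The update \eqref{eq:update} minimizes the resulting upper bound on $F$ over all functions in the window.

We compare it with the step $\tau\psi$, where $\psi=g-\phi$ and $\tau=\kappa/(16A^2)$. This step stays in the window, and $|2\theta\tau\psi|\le4\tau A\le1$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the right side of \eqref{eq:sandwich} at $\tau\psi$ is at most
\[
 \Phi(\phi)+\tau\theta\,\E[(Z^--Z^+)\psi]+16\tau^2A^2\Phi(\phi)\le(1-\tau+\tau\kappa)\Phi(\phi)+\tau\Phi(g).
\]
Here we used the left inequality of \eqref{eq:sandwich}. Since the loss is convex and nonnegative,
\[
 F(\phi_{i+1})\le\bigl(1-\tau(1-\kappa)\bigr)F(\phi_i)+\tau F(g).
\]
Tameness gives $F(\phi_0)\le3e^A$, so $F(\phi_T)\le F(g)/(1-\kappa)+3e^{A-\tau T/2}$. The last term is at most $h$ by the choice of $T$. By Lemma~\ref{lem:energy}, $F(g)\le\loss_\sigma(g)+Ch$.
\end{proof}

\begin{lemma}[Evaluating an update]\label{lem:update}
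For $\xi\le1/\theta$, $\xi$-evaluators for $w$ and $\phi_i$ yield a $4\xi$-evaluator for $\phi_{i+1}$. The cost increases by a factor $\poly(e^A/(h\xi))$.
\end{lemma}
\begin{proof}
The function minimized in \eqref{eq:update} is $\ell_\sigma(v-f(x))+e^{2\theta(v-c_-)}+e^{2\theta(c_+-v)}$, where
\[
 c_\pm=\phi_i(x)\pm\tfrac1{2\theta}\log\bigl(h^2Z^\pm(x)/2\bigr).
\]
Proposition~\ref{prop:branch} gives $c_\pm$ to within $3\xi$. The derivative of the exponential terms is increasing in $v$, decreasing in each of $c_\pm$, and unchanged when all three are translated together. Since $\ell_\sigma$ is convex, changing $c_\pm$ by at most $3\xi$ therefore moves the minimizer over $\R$ by at most $3\xi$. The minimizer over $I(x)$ is the median of this point and the two endpoints, which we know to within $\xi$. Bisection adds a further error of $\xi$.
\end{proof}

\section{From an evaluator to an exactly Lipschitz function}

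So far all costs are independent of $d$, but the answers are random and approximate. This section converts them into a single Lipschitz function. The dimension enters only here, outside the recursion.

\begin{proposition}[Exact correction]\label{prop:exact}
Suppose $g\in\cL$ has an $O(\eps^2/\beta)$-evaluator. After fixing random coins, we can evaluate a function $H$ such that, with probability at least $1-\delta$,
\[
 H\in\cL\qquad\text{and}\qquad\int_{[-R,R]^d}|H-g|\,d\mu=O(\eps).
\]
The cost is that of the evaluator times $\poly(d,\beta/\eps,\log((2+R)/\delta))$.
\end{proposition}
\begin{proof}
Put $h'=\eps^2/\beta$. Reduce the evaluator's failure probability to $h'$, clip its output to $[0,1]$, and let $\bar g(x)$ be its expected output. Then $\|\bar g-g\|_\infty=O(h')$. Let $K'$ be the chain with step $h'$ in place of $h$, and put $u=K'\bar g$. Fact~\ref{fact:half} holds for this chain with $a'=1/(1-\eps^2)$.

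For bounded $\psi$, the function $K'\psi$ is the convolution of $N(0,h'I)$ with a function bounded by $\|\psi\|_\infty$. Differentiating the Gaussian density gives
\[
 \|\nabla K'\psi\|\le\|\psi\|_\infty/\sqrt{h'},\qquad\|\nabla^2K'\psi\|_{\rm op}\le2\|\psi\|_\infty/h'.
\]
Since $K'g$ is $(a')^2$-Lipschitz, we get $\|\nabla u\|\le1+C\eps$ and $\|\nabla^2u\|_{\rm op}\le2/h'$. For a stationary step of $K'$, conditional independence and Fact~\ref{fact:half}(c) give
\[
 \|K'g-g\|_2^2\le\E(g(\bx_1)-g(\bx_0))^2\le2a'h'.
\]
Thus $\|u-g\|_1=O(\eps)$.

Take a grid of spacing $\gamma=\eps h'/d$ on $[-R,R]^d$, after rounding $R$ up to a multiple of $\gamma$. One step of $K'$ followed by one evaluation is an unbiased estimate of $u(x)$ with values in $[0,1]$. Average
\[
 O\Bigl(\frac d{\eps^2\gamma^2}\Bigl(d\log\Bigl(2+\frac{2R}\gamma\Bigr)+\log\frac1\delta\Bigr)\Bigr)
\]
such estimates, using the same stored coins at every grid vertex. By Hoeffding's inequality and a union bound, with probability $1-\delta$ the average is within $\eps\gamma/\sqrt d$ of $u$ at all vertices.

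Interpolate these values linearly on the Kuhn triangulation, which divides each grid cell according to the order of the fractional coordinates. The interpolant $\hat u$ is continuous, and one value of it needs $d+1$ vertex values. Each simplex has an edge parallel to each axis. At an interior point $x$ of the simplex, $\partial_i\hat u(x)$ is the difference quotient along the $i$th such edge. Hence
\[
 |\partial_i\hat u(x)-\partial_iu(x)|\le\frac{2\eps}{\sqrt d}+\frac{2\gamma\sqrt d}{h'}=\frac{4\eps}{\sqrt d}.
\]
So on the cube, $\hat u$ is $(1+(C+4)\eps)$-Lipschitz and $|\hat u-u|=O(\eps)$. Let $\Pi$ be the projection onto the cube, and return $H=(\hat u\circ\Pi)/(1+(C+4)\eps)$.
\end{proof}

\section{Main algorithm}

Let $\theta_0<\theta_1<\cdots<\theta_J=\Theta$ be the scales, so $\theta_j=2\theta_{j-1}$ and $J=O(\log(\beta/\eps))$. Fix a universal $C_0\ge2$ such that $C_0\Lambda\ge C\Lambda+3\log(1/h)$, where $C$ is the constant of Proposition~\ref{prop:repair}.

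\begin{algorithm}[H]
\caption{\textsc{AnnealedCorrector}$(f,\beta,\eps,\eta,\delta,R)$}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Definitions.} These functions are evaluated recursively, on demand.
\State Set $\kappa=\eta/(100J)$, $A=4C_0\Lambda/\kappa^2$, $s_j=C_0\Lambda/(\kappa\theta_j)$, and $w_0\equiv1/2$.
\For{$j=1,\ldots,J$}
\State\label{step:fit} At scale $\theta_j$, with $w=w_{j-1}$ and $\sigma=(1-\kappa)s_j$, let $\phi=\phi_T$ from Proposition~\ref{prop:descent}.
\State Set $w_j=\Rep_{\theta_j}\phi$.
\EndFor
\Statex \textbf{Preprocessing.}
\State Store the coins used by Proposition~\ref{prop:exact} for the evaluator of $w_J$.
\Statex \textbf{Evaluation at $x$.}
\State \Return the interpolated value $H(x)$ from Proposition~\ref{prop:exact}.
\end{algorithmic}
\end{algorithm}

By Proposition~\ref{prop:repair}, each $w_{j-1}$ is $C_0\Lambda$-tame at $\theta_j$, as Step~\ref{step:fit} requires. Let $g_j\in\cL$ be the witness for $w_j$ from that proposition, with $g_0=w_0$.

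In both proofs below we obtain additive error $O(\eps)$, plus the mass outside $[-R,R]^d$. Running the algorithm with $\eps/C$ in place of $\eps$ then gives the stated bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the loss. Put $\Delta_j=\loss_{s_j}(g_j)-\opt_{s_j}$. Since $s_0\ge1$, we have $\Delta_0=0$.

Consider round $j$. By convexity, $\opt_\sigma\le\opt_{s_j}+\kappa\,\opt$. Apply Lemma~\ref{lem:prox} to $g_{j-1}$ with $s=s_{j-1}$. It gives $g'\in\cL$ with
\[
 \loss_\sigma(g')\le\opt_{s_j}+\Delta_{j-1}+33\kappa(\opt+\Delta_{j-1}).
\]
This function lies in the window, because
\[
 \|g'-w_{j-1}\|_\infty\le s_{j-1}/\kappa+C_0\Lambda/\theta_{j-1}\le A/\theta_j.
\]
Proposition~\ref{prop:descent} therefore gives
\[
 \loss_\sigma(\phi)+h^2\Phi(\phi)\le(1+2\kappa)\loss_\sigma(g')+Ch.
\]
In particular, $\Phi(\phi)\le C/h^2$. Apply Lemma~\ref{lem:energy} with $r=3\log(1/h)$. Outside a set of measure $O(h)$,
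\[
 |g_j-\phi|\le C_0\Lambda/\theta_j=s_j-\sigma.
\]
Hence $\loss_{s_j}(g_j)\le\loss_\sigma(\phi)+O(h)$. Combining these bounds,
\[
 \opt+\Delta_j\le(1+36\kappa)(\opt+\Delta_{j-1})+O(h).
\]
We have $(1+36\kappa)^J\le1+\eta$. By \eqref{eq:params} and $\eta\ge\eps$, both $s_J$ and $Jh$ are $O(\eps)$. Therefore
\begin{equation}\label{eq:final}
 \E|g_J-f|^q\le\loss_{s_J}(g_J)+2s_J\le(1+\eta)\opt+O(\eps).
\end{equation}

Next we bound the cost. The function $w_J$ is defined by $k=J(T+2)$ successive updates and envelopes, each applied to a $9A$-tame function. Start from accuracy $4^{-k}/\Theta$ and apply Lemma~\ref{lem:update} or Proposition~\ref{prop:branch} at each stage. A stage multiplies the error by $4$ and the cost by $\exp(O(A+k))$. We obtain a $(1/\Theta)$-evaluator for $w_J$ of cost
\[
 \exp\bigl(O(k(A+k))\bigr)=\exp\bigl(\poly(\Lambda/\eta)\bigr).
\]
It also evaluates $g_J$ to within $O(\Lambda/\Theta)=O(\eps^2/\beta)$. Proposition~\ref{prop:exact} and \eqref{eq:final} complete the proof.
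\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Set $A=2C_1\Lambda$, where $C_1\ge C_0$ is chosen below. Replace Step~\ref{step:fit} by
\[
 \phi=\med(w_{j-1}-A/\theta_j,\ f,\ w_{j-1}+A/\theta_j).
\]
This function is $3A$-tame at $\theta_j$. There are now $2J$ envelopes, and each multiplies the cost by $e^{O(\Lambda)}$. So $w_J$ has a $(1/\Theta)$-evaluator of cost $(\beta/\eps)^{O(\Lambda)}$.

Let $g\in\cL$ attain $\opt$, and let $B=\{|f-g|>1/\Theta\}$. Then $\mu(B)\le\Theta\,\opt$. Outside $B$, the function $\phi$ is within $3C_0\Lambda/\theta_j$ of
\[
 g'=\med(g_{j-1}-A/\theta_j,\ g,\ g_{j-1}+A/\theta_j)\in\cL.
\]
Split the energy according to whether an endpoint of the path lies in $B$. This gives
\[
 \Phi(\phi)\le e^{6C_0\Lambda}\Phi(g')+\E[\mathbf 1_B(Z^++Z^-)]\le Ce^{6C_0\Lambda}/h+4e^{3A}\Theta\,\opt/h.
\]
Choose $C_1$ so that $2(1+Ce^{6C_0\Lambda}/h)\le he^{C_1\Lambda}$. Then choose the constant in the theorem so that the last term above is at most $1$. By Lemma~\ref{lem:energy}, $|w_j-\phi|\le C_1\Lambda/\theta_j$ outside a set of measure $h$.

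Wherever $|w_{j-1}-f|\le C_1\Lambda/\theta_{j-1}=A/\theta_j$, we have $\phi=f$. This inequality holds everywhere for $j=1$, because $\theta_0<2\beta$. By induction, $|w_j-f|\le C_1\Lambda/\theta_j$ outside a set of measure $jh$. Thus $\|g_J-f\|_1=O(\eps)$, and Proposition~\ref{prop:exact} applies.
\end{proof}

\subsection{Consequences for learning and testing}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
For (a), the triangle inequality gives $\opt\le\err_1(f)+\OPT_1$ and $\err_1(H)\le\err_1(f)+\|H-f\|_1$.

For (b), every $g\in\cL$ satisfies
\[
 \err_2(g)=\|g-f\|_2^2+\err_2(f)+2\E[(\by-f)f]-2\E[(\by-f)g].
\]
The middle two terms do not depend on $g$, and the last has magnitude at most $2\eps$. Theorem~\ref{thm:main} gives $\|H-f\|_2^2\le\opt+2\eps$. Comparing $H$ with any $g\in\cL$ yields $\err_2(H)\le\err_2(g)+6\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Since $g_J\in\cL$, its loss is at least $\opt$, and \eqref{eq:final} bounds it from above. Estimate this loss by running the evaluator for $w_J$, with failure probability reduced to $\eps$, on $O(1/\eps^2)$ samples from $\mu$. The additional error is $O(\eps)$, and we again replace $\eps$ by $\eps/C$. This does not use Proposition~\ref{prop:exact}, so the number of queries is independent of $d$.
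\end{proof}

\begin{thebibliography}{SSYKK20}
\small
\bibitem[ABT18]{ABT18} L.~Ambrosio, E.~Bru\`e, and D.~Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and $RCD(K,\infty)$ spaces. arXiv:1712.06315.
\bibitem[AC23]{AC23} J.~Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. Preprint, 2023.
\bibitem[AJMR14]{AJMR14} P.~Awasthi, M.~Jha, M.~Molinaro, and S.~Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. \emph{ACM Trans. Comput. Theory}, 2014.
\bibitem[AV94]{AV94} D.~Aldous and U.~Vazirani. ``Go with the winners'' algorithms. \emph{FOCS}, 1994.
\bibitem[BGL14]{BGL14} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[CRK19]{CRK19} J.~Cohen, E.~Rosenfeld, and J.~Z.~Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
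\bibitem[DR72]{DR72} J.~Darroch and D.~Ratcliff. Generalized iterative scaling for log-linear models. \emph{Ann. Math. Statist.}, 1972.
\bibitem[FMTT18]{FMTT18} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta. Privacy amplification by iteration. \emph{FOCS}, 2018.
\bibitem[GKVZ22]{GKVZ22} S.~Goldwasser, M.~Kim, V.~Vaikuntanathan, and O.~Zamir. Planting undetectable backdoors in machine learning models. \emph{FOCS}, 2022.
\bibitem[GSVV25]{GSVV25} S.~Goldwasser, J.~Shafer, N.~Vafa, and V.~Vaikuntanathan. Oblivious defense in ML models: Backdoor removal without detection. arXiv:2411.03279.
\bibitem[HKRR18]{HKRR18} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem[HS90]{HS90} D.~Hochbaum and J.~G.~Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM}, 1990.
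\bibitem[JR13]{JR13} M.~Jha and S.~Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. \emph{SIAM J. Comput.}, 2013.
\bibitem[KMP24]{KMP24} K.~Khudiakova, J.~Maas, and F.~Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151.
\bibitem[LL86]{LL86} J.-M.~Lasry and P.-L.~Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 1986.
\bibitem[LLRV25]{LLRV25} J.~Lange, E.~Linder, S.~Raskhodnikova, and A.~Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716.
\bibitem[LMV26a]{LMV26a} J.~Lange, C.~Marcussen, and A.~Vasilyan. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852.
\bibitem[LMV26b]{LMV26b} J.~Lange, C.~Marcussen, and A.~Vasilyan. Geometrically constrained learning II: Agnostic proper learning of Lipschitz functions. arXiv:2611.27700.
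\bibitem[LST21]{LST21} Y.~T.~Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem[LZ88]{LZ88} T.~Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 1988.
\bibitem[McS34]{McS34} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 1934.
\bibitem[Pey08]{Pey08} R.~Peyre. A probabilistic approach to Carne's bound. \emph{Potential Anal.}, 2008.
\bibitem[SJ89]{SJ89} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.}, 1989.
\bibitem[SSYKK20]{SSYKK20} H.~Salman, M.~Sun, G.~Yang, A.~Kapoor, and J.~Z.~Kolter. Denoised smoothing: A provable defense for pretrained classifiers. \emph{NeurIPS}, 2020.
\end{thebibliography}
\end{document}
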